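# A Short Proof of the Regret Bounds for Fatigue-Aware DCM Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fatigue-aware Dependent Click Model (DCM) of Cao, Sun, Shen and Ettl, users tire of repeated content types and may leave at any time. We give a short proof of their regret bound $CH^{3/2}\sqrt{NT\log T}$ for $N$ items and $T$ users, where $H$ bounds the expected length of a visit. The proof rests on one inequality: a list loses at most $H$ times the expected sum of its greedy errors at the examined positions. For the published algorithm, we prove the bound with $C=35$ beyond an instance-dependent horizon, and hence at all horizons with an instance-dependent $C$. A two-item example shows that no absolute constant works at all horizons. After a one-line change of the index, $C=35$ does. For an unknown discount factor, the same inequality recovers their $T^{2/3}$ rate and gives a simpler algorithm with rate $\sqrt T$, up to logarithms.

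## 1 Introduction

A platform that shows a list of recommendations can lose a user by showing irrelevant items, and can lose clicks by showing too many items of one kind. Cao et al. (2020) model both effects. Their main guarantee (their Theorem 4.3) concerns a known discount for repetition. It states that their Algorithm FA-DCM-P satisfies

$$\mathrm{Regret}(T)\le C\,H^{3/2}\sqrt{NT\log T},\qquad H=\frac{1-g^N}{1-g},\tag{1}$$

for some constant $C$, where $g$ is the probability of continuing after a click. Their argument evaluates the reward at optimistic parameters. It then uses a monotonicity lemma, a long expansion through hybrid parameter vectors, and a stopping-time calculation.

This paper makes three contributions. First, we replace those steps by one lemma about an arbitrary list under the true parameters (Lemma 3.2). What remains is the usual upper confidence bound (UCB) calculation for a single arm.

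Second, we address the constant in (1), whose dependence on the instance is not specified by Cao et al. Their Lemma 4.1 applies Hoeffding's bound for a range of length one to clicks divided by the discount, whose range can be much larger. With an absolute $C$, (1) is in fact false for the published algorithm (Proposition 4.4). Theorem 4.2 proves (1) for that algorithm with an instance-dependent $C$, and for a corrected index with an absolute $C$.

Third, for an unknown discount, we reprove their bound $CH^2\sqrt{NT^{4/3}\log T}$ (their Theorem 5.4) with an instance-dependent $C$. We also show that a simpler algorithm achieves $65H^2\sqrt{NT\log T}$ on every instance.

Section 2 discusses earlier work. Section 3 contains the model, the offline problem and the key lemma. Sections 4 and 5 treat known and unknown discounts.

## 2 Related Literature

The model of Cao et al. (2020) descends from cascading bandits (Kveton et al. 2015) and DCM bandits (Katariya et al. 2016). The shortest general analysis of such problems that we know combines an offline oracle, monotonicity, the smoothness condition of Wang and Chen (2017), and the triggering probability equivalence of Liu et al. (2023). We borrow the last device, which is to sum over the items actually examined. We never compare rewards under different parameter vectors. Kaluguri and Karamchandani (2026) analyze noisy cascades through optimistic rewards. They also use the linear growth of observation counts when all items are listed, as we do for the published algorithms. We know of no later proof specific to the fatigue-aware model.

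Charging regret to the errors of greedy steps is an established idea. It appears for submodular rewards, with an approximate benchmark (Radlinski, Kleinberg and Joachims 2008; Streeter and Golovin 2008; Yue and Guestrin 2011), and for linear rewards on matroids (Kveton et al. 2014). Lemma 3.2 does this against the exact optimum of a nonlinear reward and charges only examined positions. Its counting step resembles matroid augmentation. Its telescoping step is the value-difference identity familiar from reinforcement learning (Kearns and Singh 2002; Kakade and Langford 2002).

Our corrected index divides total clicks by total exposure. Lagrée, Vernade and Cappé (2016) study this estimator for position-based models and attribute it to Komiyama, Honda and Nakagawa (2015). They also warn that inverse weighting is unreliable when a weight is small.

## 3 Problem Formulation

### 3.1 Setting

Each item $j\in[N]$ has a type and a relevance $u_j\in[0,1]$. The discount satisfies $1=f(0)\ge f(1)\ge\dots\ge0$. A list $\mathbf S=(j_1,\dots,j_L)$ consists of $L\le N$ distinct items. Appending an item never lowers the reward, so we ignore shorter lists. The setting of (1) is $L=N$.

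The *level* $h_k$ of item $j_k$ is the number of earlier items of its type. On examining position $k$, the user clicks with probability $z_k=f(h_k)u_{j_k}$. The user continues with probability $g$ after a click and $q$ otherwise, where $0\le q\le g\le1$.

Put $\delta=g-q$, and let $\tau$ be the number of positions examined. The probability of reaching position $k$ and the expected number of clicks are

$$p_k=\prod_{l<k}(q+\delta z_l)\le g^{k-1},\qquad R(\mathbf S)=\sum_{k=1}^Lp_kz_k .$$

Thus $R(\mathbf S)\le E\tau\le H:=\sum_{k=0}^{L-1}g^k$.

An item is *available* at position $k$ if it is not among $j_1,\dots,j_{k-1}$. It is available at the level it would have if placed there. A list is *greedy* for scores $s(h,j)$ if every position holds an available item of largest score, each item being scored at its available level.

### 3.2 Platform's optimization problem

**Algorithm 1** (Cao et al. 2020). Within each type, rank the items by decreasing relevance, with ranks $o(j)=0,1,\dots$. Sort all items by decreasing $\lambda_j=f(o(j))u_j$, resolving ties within a type by rank. Output the first $L$ items as $\mathbf S^*$.

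Item $j$ appears at level $o(j)$, so the click probabilities $z_1^*\ge\dots\ge z_L^*$ of $\mathbf S^*$ are the $L$ largest $\lambda_j$. The best available item of each type is always the next in rank. Hence the output is greedy for $f(h)u_j$, and this holds for any nonnegative input $\mathbf u$.

The next theorem is due to Cao et al. We prove it by comparing the probabilities $p_k$.

**Theorem 3.1.** *The list $\mathbf S^*$ maximizes $R$.*

**Proof.** The list $\mathbf S^*$ does not depend on $(g,q)$, so by continuity we may assume $\delta>0$. Summing $\delta p_kz_k=p_{k+1}-qp_k$ gives

$$\delta R(\mathbf S)=p_{L+1}+(1-q)(p_2+\dots+p_L)-q .$$

It suffices to show that $\mathbf S^*$ maximizes every $p_{k+1}$. For $a\ge b$ and $x\ge y$,

$$(q+\delta ax)(q+\delta by)-(q+\delta ay)(q+\delta bx)=q\delta(a-b)(x-y)\ge0 .$$

So $p_{k+1}$ does not decrease if we sort each type by relevance within the first $k$ positions, and then substitute the top-ranked items of that type. It becomes a product of $q+\delta\lambda_j$ over $k$ distinct items, which is at most $\prod_{l\le k}(q+\delta z_l^*)$. ∎

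Define the *greedy error* $d_k\in[0,1]$ of a list as the largest click probability available at position $k$, minus $z_k$.

**Lemma 3.2.** *Every list $\mathbf S$ satisfies*

$$R(\mathbf S^*)-R(\mathbf S)\le H\;E\sum_{k\le\tau}d_k .$$

**Proof.** Some type occurs more often in the first $k$ positions of $\mathbf S^*$ than in the first $k-1$ positions of $\mathbf S$. Say it occurs $h$ times in the latter. One of its $h+1$ best items is then available at position $k$ of $\mathbf S$, at level $h$. Its click probability there is at least $\lambda_j$, where $j$ is the item of rank $h$ in that type. Since $j$ is among the first $k$ items of $\mathbf S^*$, we have $\lambda_j\ge z_k^*$. Hence $z_k^*-z_k\le d_k$.

Let $V_k$ be the expected number of clicks from position $k$ onward in $\mathbf S^*$, for a user starting there. Then $V_{L+1}=0$ and $V_k=z_k^*+(q+\delta z_k^*)V_{k+1}$. With $p_k$ and $z_k$ referring to $\mathbf S$,

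$$p_kV_k-p_{k+1}V_{k+1}-p_kz_k=p_k(z_k^*-z_k)(1+\delta V_{k+1})\le Hp_kd_k ,$$

because $1\le1+\delta V_{k+1}\le1+g\sum_{l=0}^{L-2}g^l=H$. Sum over $k$ and use $p_k=P(\tau\ge k)$. ∎

## 4 Learning with Known Discount Factor $f$

Users $t=0,\dots,T-1$ arrive in turn, where $T\ge2$. The platform shows $\mathbf S^t$ and observes which items were examined and clicked. Its regret is

$$\mathrm{Regret}(T)=E\sum_{t<T}\big(R(\mathbf S^*)-R(\mathbf S^t)\big).$$

Statistics at time $t$ use the $t$ earlier users, and we often omit the argument $t$.

We use the Azuma–Hoeffding inequality in the following form. If each of $n$ martingale differences lies, given the past, in an interval of length $\ell$, then their sum is at least $x>0$ with probability at most $\exp(-2x^2/(n\ell^2))$.

### 4.1 Algorithm FA-DCM-P

For each user, FA-DCM-P runs Algorithm 1 with indices $U_j$ in place of $u_j$. Its list is therefore greedy for $f(h)U_j$.

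Let $T_j$ count the examinations of item $j$. In the sums below, which run over these examinations, $h$ is the level and $Y\in\{0,1\}$ is the click. The **published index** is

$$U_j=\hat u_j+b_j,\qquad \hat u_j=\frac1{T_j}\sum\frac{Y}{f(h)},\qquad b_j=\sqrt{\frac{2\log t}{T_j}},$$

with $(\hat u_j,b_j)=(0,1)$ while $T_j=0$. It presupposes that the smallest discount $\phi$ that can occur in a list is positive. The **pooled index** is

$$U_j=\min\Big\{1,\ \frac{X_j}{W_j}+5\sqrt{\frac{\log t}{W_j}}\Big\},\qquad X_j=\sum Y,\qquad W_j=1+\sum f(h),$$

with $U_j=1$ at $t=0$.

### 4.2 Regret analysis for Algorithm FA-DCM-P

**Lemma 4.1.** *For each $j$ and $t\ge2$, the pooled index satisfies*

$$0\le U_j-u_j\le10\sqrt{\log t/W_j}\tag{2}$$

*with probability at least $1-2/t^2$. So does the published index if examined items always have discount at least $\sqrt3/2$, in particular if $g=0$.*

**Proof.** Drop the subscript $j$. If $W\le25\log t$, then $U=1$ and (2) holds. Otherwise $\lfloor W\rfloor$ is one of at most $t$ integers $n\in[4\log t,\,t+1]$.

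A Bernoulli variable $Y$ with mean $z\le f(h)$ satisfies, for $|\theta|\le1$,

$$Ee^{\theta(Y-z)}\le e^{z(e^\theta-1-\theta)}\le e^{\theta^2f(h)}.$$

Put $D=X-u(W-1)$. Conditioning on one examination at a time gives $Ee^{\theta D-\theta^2(W-1)}\le1$. Markov's inequality with $\theta=\pm2\sqrt{\log t/n}$ yields

$$P\big(\lfloor W\rfloor=n,\ |D|>4\sqrt{n\log t}\big)\le2t^{-4}.$$

Outside these events, $W>25\log t$ implies $|X-uW|\le|D|+1\le5\sqrt{W\log t}$, which gives (2).

For the published index, (2) is trivial when $T_j=0$. Apply Azuma–Hoeffding with $\ell=2/\sqrt3$ to the first $n$ examinations, for each $n\le t$. Except with probability $t\cdot2t^{-3}$, this gives $|\hat u_j-u_j|\le b_j$. Then (2) follows from $W_j\le2T_j$. ∎

**Theorem 4.2.** *Algorithm FA-DCM-P satisfies*

$$\mathrm{Regret}(T)\le35\,H^{3/2}\sqrt{NT\log T}$$

*in each of the following cases:*

*(a) with the pooled index, on every instance, for all $T\ge2$;*

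*(b) with the published index and $L=N$, on every instance, for all $T\ge T_0$, where $T_0$ depends on the instance.*

*In particular, the published algorithm satisfies (1) for all $T\ge2$, with $C$ depending only on the instance.*

**Proof of (a).** Call user $t$ *good* if $t\ge2$ and (2) holds for every item. This is decided before the user arrives. A user $t\ge1$ fails to be good with probability at most

$$\min\{1,2N^2/t^2\}\le2^{1/4}\sqrt{N/t}.$$

(Here $N$ would do in place of $N^2$; Section 5 uses the slack.) Each user costs at most $H$, so those who are not good cost at most $4H\sqrt{NT}$ in expectation.

Suppose a good user examines item $j$ at position $k$ and level $h$. Any item $i$ available there, at level $h'$, satisfies $f(h')u_i\le f(h')U_i\le f(h)U_j$. Since $f(h)\le W_j$,

$$d_k\le f(h)(U_j-u_j)\le10\sqrt{\log T}\,\frac{f(h)}{\sqrt{W_j}}\le30\sqrt{\log T}\Big(\sqrt{W_j+f(h)}-\sqrt{W_j}\Big).$$

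This examination raises $W_j$ by $f(h)$. Over all examinations of $j$, the last bracket therefore sums to $\sqrt{W_j(T)}-1\le\sqrt{T_j(T)}$. Lemma 3.2 and Jensen's inequality give

$$\mathrm{Regret}(T)\le30H\sqrt{\log T}\sum_j\sqrt{ET_j(T)}+4H\sqrt{NT}.\tag{3}$$

Finally $\sum_jET_j(T)\le HT$, so the sum in (3) is at most $\sqrt{NHT}$ by Cauchy–Schwarz. Also $4\le5\sqrt{\log T}$. ∎

This proof uses only greediness and the conclusion of Lemma 4.1. It therefore covers the published index, for all $T\ge2$, whenever that conclusion holds. In general, part (b) replaces it by a variance bound.

**Proof of (b).** By the preceding remark we may assume $g>0$. Put $e_t=\min\{1,\max_j|\hat u_j-u_j|\}$. Greediness and $d_k\le1$ give $d_k\le b_{j_k}+2e_t$. Over the examinations of $j$, the bonuses $b_j$ sum to at most $1+\sqrt{8T_j(T)\log T}$. As above,

$$\mathrm{Regret}(T)\le\sqrt8\,H^{3/2}\sqrt{NT\log T}+HN+2H^2\sum_{t<T}Ee_t .$$

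It suffices to show $Ee_t=O(t^{-1/2})$ on a fixed instance, since the last two terms are then $o(\sqrt{T\log T})$.

Items of zero relevance are estimated exactly, so fix $j$ with $u_j>0$. We show that $T_j$ grows linearly. Call the *target* of a list its first item that is either $j$ or of zero relevance. Given the past, the target is examined with probability at least $\rho=(g\phi u_+)^N$, where $u_+$ is the least positive relevance.

For $t\ge2$, the target $i$ of any user $s<t$ satisfies

$$T_i(s)\le A:=\phi^{-2}\big(T_j(t)+2\log t\big).$$

This is clear if $i=j$ or $T_i(s)\le1$. Otherwise $\hat u_i=0$ and $j$ was available, so greediness gives

$$\sqrt{\frac{2\log s}{T_i(s)}}=U_i\ge\phi U_j\ge\phi\sqrt{\frac{2\log s}{T_j(s)+2\log s}},$$

which implies the claim. Hence at most $N(A+1)$ of the first $t$ users examine their target. By Azuma–Hoeffding at least $\rho t/2$ do, except with probability $e^{-\rho^2t/2}$. Outside that event, $T_j(t)\ge ct$ for a constant $c>0$ and all large $t$.

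Now $T_j(\hat u_j-u_j)$ is a sum of $t$ martingale differences, each of variance at most $1/\phi$. For large $t$, therefore,

$$E\min\{1,|\hat u_j-u_j|\}\le e^{-\rho^2t/2}+\frac{\sqrt{t/\phi}}{ct}=O(t^{-1/2}).$$

Summing over $j$ completes the proof. ∎

Since $H\le L$, part (a) gives the bounds in Corollaries 4.4 and 4.5 of Cao et al.

**Corollary 4.3.** *With the pooled index and at most $L$ items per list, the regret is at most $35L^{3/2}\sqrt{NT\log T}$. In particular it is at most $35N^2\sqrt{T\log T}$, even when $g=q=1$.*

The threshold $T_0$ in part (b) cannot be removed.

**Proposition 4.4.** *For every $T\ge2$ there is an instance with $N=L=H=2$ on which the published index has regret at least $T/64$.*

**Proof.** Take two items of one type with relevances $1$ and $1/2$, and set $g=q=1$ and $f(1)=1/T$. The initial indices tie. Label the items so that the first list starts with the worse item with probability at least $1/2$. Both items are always examined, so their bonuses are always equal.

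With probability at least $\frac14(1-1/T)^T\ge\frac1{16}$, user $0$ sees the worse item first and clicks it, and no user clicks the better item in second position. The worse item then keeps a positive estimate and the better item keeps estimate zero. The order never changes, and each list loses $(1-1/T)/2\ge1/4$. ∎

## 5 Learning with Unknown Discount Factor $f$

### 5.1 Algorithms Cell-UCB and FA-DCM

A *cell* is a pair $(h,j)$ with $0\le h<L$. Let $T_{hj}$ and $X_{hj}$ count the examinations and clicks of item $j$ at level $h$. Cao et al. consider treating each cell as an arm, but set this aside because the resulting offline problem has no evident solution. Lemma 3.2 shows that there is no need to solve it.

**Cell-UCB.** Show a list that is greedy for the scores

$$U_{hj}=\min\Big\{1,\ \frac{X_{hj}}{1+T_{hj}}+5\sqrt{\frac{\log t}{1+T_{hj}}}\Big\},$$

with $U_{hj}=1$ at $t=0$.

**FA-DCM** (Cao et al. 2020). Put $n_h=\sum_jT_{hj}$, $\hat u_j=X_{0j}/T_{0j}$ and $x_j=\hat u_j^{-1}\sqrt{\log t/T_{0j}}$. Define

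$$U_j=\hat u_j+\sqrt{\frac{2\log t}{T_{0j}}},\qquad \bar F(h)=\frac1{n_h}\sum_j\frac{X_{hj}}{\hat u_j}\big(1+x_j(1-x_j)^+\big)+\sqrt{\frac{\log t}{n_h}},$$

setting undefined indices to $1$. Let $F(0)=1$ and $F(h)=\min\{F(h-1),\bar F(h)\}$. Run Algorithm 1 with $(F,\mathbf U)$. If some item has $T_{0j}<m_t$, move one such item to the front.

The pseudocode of Cao et al. compares $T_j$ with $\alpha T^{2/3}$, while their analysis compares $T_{0j}$ with $\alpha t^{2/3}$. We use the counter from their analysis and allow either threshold as $m_t$, with $\alpha>0$ fixed.

### 5.2 Regret analysis

**Theorem 5.1.** *On every instance and for all $T\ge2$, Cell-UCB satisfies*

$$\mathrm{Regret}(T)\le65\,H^2\sqrt{NT\log T}.$$

**Proof.** Lemma 4.1 applies to each cell, regarded as an item with relevance $f(h)u_j$ and discount $1$. There are at most $N^2$ cells. When all their confidence bounds hold, greediness gives $d_k\le U_{h_kj_k}-z_k$. So the proof of (3) applies with cells in place of items. It remains to show that $\sum_{h,j}\sqrt{ET_{hj}(T)}\le2H\sqrt{NT}$.

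If $g=0$, only the first position is examined and the sum is at most $\sqrt{NT}$. Otherwise put $\gamma=\sqrt g$ and $G=\sum_{k=0}^{L-1}\gamma^k\le2H$. Position $k$ has level at most $k-1$ and is reached with probability at most $\gamma^{2(k-1)}$. Hence $\sum_{h,j}\gamma^{-h}ET_{hj}(T)\le TG$. Also $\sum_{h,j}\gamma^h=NG$. Cauchy–Schwarz bounds the required sum by $G\sqrt{NT}$. ∎

For FA-DCM we assume $\phi>0$, as in Section 4, and $u_{\min}=\min_ju_j>0$. The original proof also needs the latter: inequality (0.8) of its supplement divides by the square of the least relevance.

**Theorem 5.2.** *Let $L=N$. For all $T$ beyond a threshold depending on the instance and $\alpha$, FA-DCM satisfies*

$$\mathrm{Regret}(T)\le C\,H^2\sqrt{NT^{4/3}\log T},\qquad C=\frac{22}{u_{\min}\sqrt\alpha}.$$

*The bound therefore holds for all $T\ge2$ with a constant depending only on the instance and $\alpha$.*

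**Proof outline.** Forced exploration takes $O(T^{2/3})$ rounds. In the other rounds, with high probability, all scores are accurate to $O(t^{-1/3}\sqrt{\log t})$. The greedy errors are then of the same order, and Lemma 3.2 applies. The Supplementary Material gives the full proof.

## 6 Conclusion

In the fatigue-aware DCM, regret is controlled by the greedy errors at the positions that users examine. This reduces both learning problems to elementary estimates for single arms. It also shows that an unknown discount raises the upper bound by a factor of only $O(\sqrt H)$.

We have not optimized the thresholds for the two published algorithms, and our argument allows them to be very large. Nor do we claim that the powers of $H$ are optimal. Variance-aware indices remove the polynomial dependence on list length in cascading bandits (Vial et al. 2022), and they may lower these powers too.

## Supplementary Material

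**Proof of Theorem 5.2.** Implied constants depend on the instance and $\alpha$, but not on $t$ or $T$. Each forced round increments a counter $T_{0j}$ that is below $\alpha T^{2/3}$. These rounds therefore cost at most $HN\lceil\alpha T^{2/3}\rceil$.

First suppose $g>0$. Every list contains every feasible level, and every position is reached with probability at least $\rho=(g\phi u_{\min})^N$. By Azuma–Hoeffding and a union bound over cells and sample sizes, with probability $1-O(t^{-2})$ all feasible cells satisfy

$$|X_{hj}-f(h)u_jT_{hj}|\le\sqrt{2T_{hj}\log t},\qquad n_h\ge\rho t/2 .$$

Consider an unforced round on this event, and put $\eta_t=\sqrt{2\log t/(\alpha t^{2/3})}$. Since $T_{0j}\ge\alpha t^{2/3}$, we have $|\hat u_j-u_j|\le\eta_t$ and $|U_j-u_j|\le2\eta_t$. Moreover,

$$\frac1{n_h}\sum_j\frac{X_{hj}}{u_j}=f(h)+o(\eta_t),\qquad\sqrt{\frac{\log t}{n_h}}=o(\eta_t).$$

In $\bar F(h)$, the $j$th term of this sum is multiplied by $(u_j/\hat u_j)\big(1+x_j(1-x_j)^+\big)$. That factor is within $(2+o(1))\eta_t/u_{\min}$ of $1$. So $|\bar F(h)-f(h)|\le3\eta_t/u_{\min}$ for large $t$. The running minimum $F$ obeys the same bound because $f$ is nonincreasing. As $F\le1$ and $u_j\le1$,

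$$|F(h)U_j-f(h)u_j|\le5\eta_t/u_{\min}.$$

Greediness gives $d_k\le10\eta_t/u_{\min}$. If $g=0$, only $d_1$ matters. It involves only the scores $U_j$, so the same bound follows from $|U_j-u_j|\le2\eta_t$ without any condition on $n_h$.

By Lemma 3.2, such a round costs at most $10H^2\eta_t/u_{\min}$. Early rounds and exceptional events cost $O(1)$ in total. Using $\sum_{t=1}^Tt^{-1/3}\le\frac32T^{2/3}$,

$$\mathrm{Regret}(T)\le\frac{15\sqrt2}{u_{\min}\sqrt\alpha}\,H^2\,T^{2/3}\sqrt{\log T}+O(T^{2/3}).$$

Since $15\sqrt2<22$, the theorem follows. If $f$ is known to be constant from some level $M$ onward, as Cao et al. allow, those levels may be merged into one without changing the argument. ∎
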